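# Exact limit laws for the monotone density MLE in stratified sampling with a small unbiased sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decreasing density $g_0$ is observed through $n$ draws from $k$ adjacent strata, with comparable probabilities and sample sizes, together with a much smaller unbiased sample of size $m\to\infty$. Assuming that $g_0$ is positive and has a continuous negative derivative, we show that the correct shape constraint can harm the maximum likelihood estimator (MLE), and we determine by how much. For fixed $k$ and $m=o(n^{2/3})$, the estimated stratum probabilities have an explicit non-Gaussian limit, with larger Pearson risk than the frequencies of the small sample alone. With two strata the standardized limit has density $4x\{1-\Phi(x)\}$, $x>0$, and the asymptotic mean squared error rises by exactly 50%. In the same regime the likelihood ratio statistic diverges under the null hypothesis and is asymptotically normal. If $k\to\infty$, $k/m\to\rho<\infty$ and $km\log k=o(n^{2/3})$, the rescaled error has a deterministic limit. For example, with $k=m$ equiprobable strata the MLE, given that it exists, converges to $g_0\log(1/G_0)$, where $G_0$ is the true distribution function.

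*Keywords and phrases:* biased sampling, concave majorant, enriched stratified sampling, inconsistency, likelihood ratio, shape constraints.

## 1. Introduction

### 1.1. Background and Problem Formulation

Vardi (1985) and Gill, Vardi and Wellner (1988) developed nonparametric maximum likelihood for several biased samples. Chan, Ling, Sit and Yam (2018) added the constraint that the density is decreasing. They assumed that all samples have comparable sizes and that all weight functions are bounded away from zero. The normalizing constants are then estimated at the rate $\sqrt n$ and play no part in the Chernoff limit of the density estimator. Chan et al. (2021) proved that the monotone MLE is asymptotically equivalent to the slope of the least concave majorant (LCM) of Vardi's estimator.

We ask what the constraint does to the normalizing constants when they are hard to estimate. The basic example is a design in which one small sample is the only link between several large ones. Monotonicity carries information from one large sample to the next, so one might expect it to help. We find that the MLE becomes worse.

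Let $a=t_0<\dots<t_k=b$ with $k\ge2$. Let $G_0$ have a decreasing density $g_0$ on $[a,b]$, and put
$$I_j\triangleq(t_{j-1},t_j],\qquad u_j\triangleq G_0(t_j),\qquad p_j\triangleq u_j-u_{j-1}.$$
We observe $k+1$ independent samples. Sample $0$ consists of $m$ draws from $g_0$, of which $M_j$ fall in $I_j$. For $1\le j\le k$, sample $j$ consists of $n_j\ge1$ draws from $g_01_{I_j}/p_j$, and $n\triangleq\sum_j n_j$. This is the biased sampling model with weights $w_0=1$ and $w_j=1_{I_j}$.

With $N$ the counting measure of the pooled data, the log-likelihood is
$$\ell_n(g)\triangleq\int\log g\,dN-m\log\int_a^b g-\sum_{j=1}^k n_j\log\int_{I_j}g. \tag{1.1}$$
The monotone MLE $\hat g_n$ maximizes $\ell_n$ over left-continuous decreasing densities. Write $\hat G_n$ for its distribution function and $\hat p_j\triangleq\int_{I_j}\hat g_n$. We compare it with
$$\mathbb G_n(x)\triangleq\sum_{j=1}^k\frac{M_j}{m}\,\frac{N(I_j\cap(a,x])}{N(I_j)},$$
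which is Vardi's estimator when every $M_j$ is positive. It estimates $p_j$ by $M_j/m$.

Let $Z\in\mathbb R^{k-1}$ be centered Gaussian with covariances $u_i\wedge u_j-u_iu_j$, and let $Q$ be the inverse of its covariance matrix. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The first two theorems concern fixed strata.

**THEOREM 1.1.** *Under Assumptions 2.1 (A) and (B), if $m=o(n^{2/3})$, then jointly*
$$\sqrt m\,\big(\mathbb G_n(t_j)-u_j\big)_{0<j<k}\xrightarrow{d}Z,\qquad \sqrt m\,\big(\hat G_n(t_j)-u_j\big)_{0<j<k}\xrightarrow{d}Z+D,$$
*where*
$$D=\arg\min_{y\in(0,\infty)^{k-1}}\Big\{\frac12(Z+y)^\top Q(Z+y)-\frac14\sum_{j=1}^{k-1}\chi_j\log y_j\Big\} \tag{1.2}$$
*and the $\chi_j$ are $\chi^2_4$ variables, independent of each other and of $Z$. Moreover:*

*(i) $\mathbb P(\hat p_1/p_1>\dots>\hat p_k/p_k)\to1$.*

*(ii) The limit law of the Pearson loss $m\sum_j(\hat p_j-p_j)^2/p_j$ has mean strictly between $k-1$ and $2(k-1)$. The mean loss of the frequencies $M_j/m$ is $k-1$.*

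*(iii) If $k=2$, the limit law of $\sqrt m(\hat p_1-p_1)/\sqrt{p_1p_2}$ has density $4x\{1-\Phi(x)\}$ on $(0,\infty)$ and second moment $3/2$.*

This limit depends neither on the slope of $g_0$ nor on the allocation of the $n$ stratified observations.

Next, let $\Lambda_n\triangleq2\{\ell_n(\hat g_n)-\sup\ell_n(g)\}$, where the supremum is over decreasing densities having the true stratum probabilities.

**THEOREM 1.2.** *Suppose that Assumptions 2.1 (A) and (B) hold. If $m/n^{2/3}\to\infty$, then $\Lambda_n\xrightarrow{d}\chi^2_{k-1}$. If $m=o(n^{2/3})$, then*
$$\frac{\Lambda_n-\mu_n}{\sqrt{3\mu_n}}\xrightarrow{d}\mathcal N(0,1),\qquad \mu_n\triangleq(k-1)\log\frac{n^{2/3}}{m}.$$

In the second case a chi-squared confidence region has coverage tending to zero.

With many strata, the one-sided errors accumulate. Below, $\rho=\lim k/m$, and $\tau$ is the limiting density of the points $u_j$.

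**THEOREM 1.3.** *Under Assumptions 2.1 (A) and (C), which include $km\log k=o(n^{2/3})$, exactly one $\psi\in C[0,1]\cap C^2(0,1)$ satisfies*
$$\psi(0)=\psi(1)=0,\qquad \psi>0\ \text{ and }\ -\psi\psi''=\tau\,(1+\sqrt\rho\,\psi')>0\ \text{ on }(0,1). \tag{1.3}$$
*Conditionally on the existence of the MLE,*
$$\max_j\Big|\sqrt{m/k}\,\{\hat G_n(t_j)-u_j\}-\psi(u_j)\Big|\xrightarrow{\mathbb P}0,$$
*and, if $\rho>0$,*
$$\hat g_n(x)\xrightarrow{\mathbb P}g_0(x)\{1+\sqrt\rho\,\psi'(G_0(x))\}\qquad\text{for all }x\in(a,b).$$
*Suppose that $\tau\equiv1$, as for equiprobable strata. If $\rho=0$, then $\psi=\phi\circ\Phi^{-1}$. If $\rho>0$, then $1+\sqrt\rho\,\psi'(u)$ is the upper $u$-quantile of the gamma law with mean $1$ and variance $\rho$.*

For $\tau\equiv1$ and $\rho=1$, the limit of $\hat g_n$ is $g_0\log(1/G_0)$. In contrast, $\mathbb G_n$ and its LCM remain uniformly $\sqrt m$-consistent; see (2.2).

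### 1.2. Examples of Applications

Our design is the enriched stratified sampling of Gill, Vardi and Wellner (1988). It is also the design, without covariates, of outcome-dependent sampling in epidemiology (Zhou et al., 2002), and it is closely related to endogenous stratification in econometrics (Imbens and Lancaster, 1996). The case $m\ll n$ arises when large files exist for separate brackets of a variable, such as income or claim size, while the shares of the brackets must be learned from a small survey.

### 1.3. An Overview of Our Approach

The MLE is a weighted Grenander estimator. The gap $d_j$ between its concave majorant and the cumulative count at $t_j$ turns out to equal $m\{\hat G_n(t_j)-\mathbb G_n(t_j)\}$. The tangent lines at $t_j$ give a second relation: up to a small error,
$$\log(\hat p_j/p_j)-\log(\hat p_{j+1}/p_{j+1})=v_j(d_j),$$
where $v_j$ is an explicit decreasing function of the gap, built from the data near $t_j$.

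Informally, $v_j(y)$ has the law of $\chi^2_4/(4y)$ for $1\ll y\ll n^{1/3}$. Thus each cut point adds a random logarithmic barrier to the multinomial log-likelihood. Evaluating $v_j$ at one scale gives Theorem 1.1. Integrating it across scales gives Theorem 1.2, and averaging it over $j$ gives Theorem 1.3.

### 1.4. Organization

Section 2 lists the assumptions. Section 3 characterizes the MLE, and Section 4 studies the functions $v_j$. Sections 5 and 6 treat fixed and growing numbers of strata. Section 7 discusses earlier work.

## 2. Notation and Assumptions

Put $N(x)\triangleq N((a,x])$, $M\triangleq(M_1,\dots,M_k)$, $N_j\triangleq n_j+M_j$ and $\nu_j\triangleq N_j/p_j$. Given $M$, the strata contain independent i.i.d. samples of sizes $N_j$. We discard the null event that there are ties or observations at the $t_j$. The letters $c$ and $C$ denote positive constants that may change from line to line.

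Vectors in $\mathbb R^{k-1}$ are extended by $x_0=x_k=0$, and $\Delta x_j\triangleq x_j-x_{j-1}$. Then
$$(Qx)_j=\frac{\Delta x_j}{p_j}-\frac{\Delta x_{j+1}}{p_{j+1}},\qquad x^\top Qx=\sum_{j=1}^k\frac{(\Delta x_j)^2}{p_j}.$$

**ASSUMPTIONS 2.1.**

(A) *The density $g_0$ is continuously differentiable on $[a,b]$, with $g_0>0$ and $g_0'<0$ there.*

(B) *The strata are fixed, $n_j/n\to\lambda_j>0$, $m\to\infty$ and $m=o(n)$.*

(C) *We have $k\to\infty$, $k/m\to\rho\in[0,\infty)$ and $km\log k=o(n^{2/3})$. The numbers $kp_j$ and $kn_j/n$ are uniformly bounded away from $0$ and $\infty$. The empirical distribution of $u_1,\dots,u_{k-1}$ converges weakly to a law with a continuous positive density $\tau$ on $[0,1]$.*

We always assume (A) and one of (B) and (C). In either case, uniformly in $j$ and $M$,
$$N_j\asymp n/k,\qquad \nu_j\asymp n,\qquad k^2m=o(n),\qquad k^3\log k=o(n). \tag{2.1}$$

Proposition 3.1 shows that the MLE exists exactly when $M_k\ge1$. The probability of this event tends to one under (B) and is bounded away from zero under (C). Statements about the MLE are conditional on it, and this conditioning preserves $O_p$ and $o_p$ bounds.

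Let $\tilde G_n$ be the LCM of $\mathbb G_n$, with left derivative $\tilde g_n$. Then
$$\|\tilde G_n-G_0\|_\infty\le\|\mathbb G_n-G_0\|_\infty=O_p(m^{-1/2}). \tag{2.2}$$
The inequality is Marshall's lemma (see Groeneboom and Jongbloed, 2014). For the rate, let $K_j$ be the Kolmogorov distance between the empirical and true laws within $I_j$. We have
$$\|\mathbb G_n-G_0\|_\infty\le\max_j|\mathbb G_n(t_j)-u_j|+\max_j M_jK_j/m.$$
By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the first term is $O_p(m^{-1/2})$. Given $M$, the second has mean square at most $C\sum_jM_j^2/(m^2N_j)\le C/m$.

## 3. Existence, Uniqueness and Characterization of the Monotone MLE

### 3.1. The MLE as a Weighted Grenander Estimator

Identify $\omega\in(0,\infty)^k$ with the function equal to $\omega_j$ on $I_j$, and put $\Omega(x)\triangleq\int_a^x\omega$. Consider
$$\Psi(\omega)\triangleq\max_g\Big\{\int\log(g\omega)\,dN-\int g\omega\Big\}, \tag{3.1}$$
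where $g$ ranges over nonnegative, left-continuous decreasing functions.

The substitution $x\mapsto\Omega(x)$, used by El Barmi and Nelson (2002), turns (3.1) into the problem of Grenander (1956). Hence the maximizer $g_\omega$ is unique, and $N_\omega(x)\triangleq\int_a^xg_\omega\omega$ is the LCM of $N(x)$ when both are plotted against $\Omega(x)$. Call $x$ a *contact point* if $N_\omega(x)=N(x)$. The function $g_\omega$ jumps only at observations that are contact points.

Define the gaps
$$d_j(\omega)\triangleq N_\omega(t_j)-N(t_j).$$
They vanish for $j=0$ and $j=k$. They are positive for $0<j<k$, because near $t_j$ the function $N$ is constant and $N_\omega$ is strictly increasing.

**PROPOSITION 3.1.** *The MLE exists if and only if $M_k\ge1$, and it is then unique. It equals $g_{\hat\omega}$ with $\hat\omega_j\triangleq m+n_j/\hat p_j$. Its gaps $d_j\triangleq d_j(\hat\omega)$ satisfy*
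$$d_j=m\{\hat G_n(t_j)-\mathbb G_n(t_j)\}\le m,\qquad \hat\omega_j\hat p_j=N_j+\Delta d_j. \tag{3.2}$$

PROOF. Suppose that $\hat g_n$ exists. Since (1.1) is scale invariant and $\log x\le x-1$, every decreasing integrable $g$ that is positive at the observations satisfies
$$0\ge\ell_n(g)-\ell_n(\hat g_n)\ge\int\log(g/\hat g_n)\,dN-\int(g-\hat g_n)\hat\omega .$$
Thus $\hat g_n=g_{\hat\omega}$. Integration over $I_j$ gives $N_j+\Delta d_j=m\hat p_j+n_j$, and (3.2) follows. In particular $0<d_{k-1}=M_k-m\hat p_k$, so $M_k\ge1$.

Conversely, let $M_k\ge1$. Replace $g$ by the smallest nonnegative decreasing function with the same values at the observations. This strictly increases $\ell_n$ unless the two functions agree almost everywhere, so it suffices to consider such step functions. Normalize them to equal $1$ at the smallest observation. Then $\ell_n$ is strictly concave in the logarithms of the remaining values, because the log-sum-exp function $\log\int g$ is strictly convex in them and each $\log\int_{I_j}g$ is convex.

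It remains to check coercivity. Let $Y_j$ be the smallest observation in $I_j$. For a constant $C$ depending on the data,
$$\ell_n(g)\le C+\sum_{X\text{ in sample }0}\log g(X)+\sum_{j=1}^k\ \sum_{X\text{ in sample }j}\log\frac{g(X)}{g(Y_j)}.$$
All summands are nonpositive, and sample $0$ contains a point with $g(X)\le g(Y_k)$. Therefore $\ell_n(g)\le C+\log g(X_{\max})$, whether the largest observation $X_{\max}$ belongs to sample $0$ or to sample $k$. The superlevel sets are thus compact. $\square$

### 3.2. Characterization at the Cut Points

For $0<j<k$ and $0<y<N_{j+1}$, define
$$A_j(y)\triangleq\sup_{t_j<x\le t_{j+1}}\frac{N(x)-N(t_j)-y}{\nu_{j+1}g_0(t_j)(x-t_j)},\qquad 
B_j(y)\triangleq\inf_{t_{j-1}\le x<t_j}\frac{N(t_j)-N(x)+y}{\nu_jg_0(t_j)(t_j-x)},$$
and $v_j\triangleq\log(A_j/B_j)$. The function $v_j$ is continuous and strictly decreasing. To each $\omega$ associate
$$r_j\triangleq\nu_j/\omega_j,\qquad h_j\triangleq\log(r_j/r_{j+1}).$$

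**LEMMA 3.2.** *There is $c_1>0$ such that, with probability tending to one, every $\omega$ with $\max_jd_j(\omega)\le c_1n/k^2$ satisfies $h_j=v_j(d_j(\omega))$ for all $0<j<k$.*

PROOF. Suppose that the interior of $I_j$ contains no contact point. Then $N_\omega$ is linear on $I_j$. Comparing it with $N$ at the midpoint shows that the left half of $I_j$ contains at most $N_j/2+c_1n/k^2$ observations. By (A), that half has conditional probability at least $1/2+c/k$. For small $c_1$, Hoeffding's inequality bounds the probability of such a low count in some stratum by $k\exp(-cn/k^3)$, which tends to zero by (2.1).

We may therefore assume that all strata contain contact points. Let $x^-\in I_j$ and $x^+\in I_{j+1}$ be the contact points nearest to $t_j$. Between them $g_\omega$ equals a constant $\gamma$. For $x\in I_{j+1}$,
$$N(x)-N(t_j)-d_j(\omega)\le N_\omega(x)-N_\omega(t_j)\le\gamma\omega_{j+1}(x-t_j),$$
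with equality at $x^+$. Hence $\gamma/g_0(t_j)=r_{j+1}A_j(d_j(\omega))$. For $t_{j-1}\le x<t_j$,
$$N(t_j)-N(x)+d_j(\omega)\ge\gamma\omega_j(t_j-x),$$
with equality at $x^-$. Hence $\gamma/g_0(t_j)=r_jB_j(d_j(\omega))$. Equating the two expressions proves the lemma. $\square$

The lemma applies to $\hat\omega$, because $d_j\le m=o(n/k^2)$. Write $\hat r_j$ and $\hat h_j$ for the associated quantities, and put $\pi_j\triangleq\hat p_j/p_j$. With probability tending to one,
$$\hat h_j=v_j(d_j),\qquad \pi_j=\hat r_j\,(1+\Delta d_j/N_j)\qquad\text{for all }j. \tag{3.3}$$

## 4. Asymptotic Behavior of the Functions $v_j$

In this section we condition on an arbitrary sequence of values of $M$. All conclusions are therefore uniform in $M$.

### 4.1. Preliminary Bounds

To the right of $t_j$, use the variable $s=\nu_{j+1}\{G_0(x)-u_j\}$. To the left, use $s=\nu_j\{u_j-G_0(x)\}$. Let $S_j^\pm(s)$ count the observations between $t_j$ and $x$, and put
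$$\eta_j^\pm(s)\triangleq\frac{G_0(x)-u_j}{g_0(t_j)(x-t_j)}.$$
Then $S_j^+$ counts $N_{j+1}$ uniform points on $[0,N_{j+1}]$, $S_j^-$ counts $N_j$ uniform points on $[0,N_j]$, and
$$A_j(y)=\sup_s\eta_j^+(s)\frac{S_j^+(s)-y}{s},\qquad B_j(y)=\inf_s\eta_j^-(s)\frac{S_j^-(s)+y}{s}. \tag{4.1}$$
The function $\eta_j^+\in[c,1]$ decreases and $\eta_j^-\in[1,C]$ increases. With $\nu_j^+\triangleq\nu_{j+1}$ and $\nu_j^-\triangleq\nu_j$, we have, uniformly in $j$,
$$\eta_j^\pm(s)=1\mp\{1+o(1)\}\frac{|g_0'(t_j)|}{2g_0(t_j)^2}\frac{s}{\nu_j^\pm}\qquad\text{as }s/n\to0. \tag{4.2}$$

We use three facts about these processes.

*Coupling.* The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). Hence any fixed number of the $S_j^\pm$ can be made to agree on $[0,U]$ with independent unit Poisson processes, with probability $1-O(kU/n)$.

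*Truncation.* Compare the values in (4.1) for $s\ge U$ with the value at $s=U$, using the monotonicity of $\eta_j^\pm$. This shows that restricting to $s\le U$ changes $A_j(y)$ or $B_j(y)$ by at most
$$C(\theta_U+y/U),\qquad \theta_U\triangleq\sup_{s\ge U}|S_j^\pm(s)/s-1|,\qquad \mathbb E\theta_U^2\le4/U. \tag{4.3}$$
The moment bound is Doob's inequality for the reverse martingale $S_j^\pm(s)/s$. The same bounds hold for a unit Poisson process, with $\eta\equiv1$.

*Tails.* For $x>0$,
$$\mathbb P\{y\log A_j(y)>x\}\le2e^{-x},\qquad \mathbb P\{-y\log B_j(y)>x\}\le2e^{-x}. \tag{4.4}$$
To see this, note that for a unit Poisson process $\Pi$ and $z>0$, the process $z^{\Pi(s)}e^{(1-z)s}$ is a martingale. Since $z\log z+1-z\ge0$, the maximal inequality shows that, for $z>1$, each of the events
$$\{\Pi(s)>zs+y\text{ for some }s\},\qquad\{\Pi(s)<s/z-y\text{ for some }s\}$$
has probability at most $z^{-y}$. On a bounded interval both events are monotone in the number of points. A Poisson law with integer mean has that mean as a median, so fixing the number of points at most doubles the probabilities. Now use (4.1) and take $z=e^{x/y}$.

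### 4.2. Limit Theorems

Let $W_j^\pm$ be independent standard Brownian motions on $[0,\infty)$, independent of $Z$. For $\kappa\ge0$ and $y>0$, define
$$V_j^{\kappa,\pm}(y)\triangleq\sup_{t>0}\frac{W_j^\pm(t)-\kappa c_j^\pm t^2-y}{t},\qquad V_j^\kappa\triangleq V_j^{\kappa,+}+V_j^{\kappa,-},$$
where, under (B),
$$c_j^+\triangleq\frac{|g_0'(t_j)|\,p_{j+1}}{2g_0(t_j)^2\lambda_{j+1}},\qquad c_j^-\triangleq\frac{|g_0'(t_j)|\,p_j}{2g_0(t_j)^2\lambda_j}.$$
Under (C) only $\kappa=0$ is needed.

The function $V_j^\kappa$ is finite, continuous and decreasing, with $V_j^\kappa(0+)=\infty$. If $\kappa>0$, then $V_j^\kappa(\infty)=-\infty$. Brownian motion crosses the line $y+xt$ with probability $e^{-2xy}$ for $x>0$. Hence $V_j^{0,\pm}(y)$ is exponential with mean $1/(2y)$, and
$$V_j^0(y)\overset d=\chi^2_4/(4y). \tag{4.5}$$

**LEMMA 4.1.** *(i) Under (B), let $\sigma\to\infty$ with $\sigma^3/n\to\kappa<\infty$. The processes $\sigma\log A_j(\sigma\,\cdot)$ and $-\sigma\log B_j(\sigma\,\cdot)$, $0<j<k$, converge jointly in distribution to $V_j^{\kappa,+}$ and $V_j^{\kappa,-}$, locally uniformly on $(0,\infty)$.*

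*(ii) Under (C), let $\sigma=\sqrt{km}$. Along any sequence $j=j_n$, the pair of processes converges in the same sense to $(V_1^{0,+},V_1^{0,-})$.*

PROOF. Put $W_n(t)\triangleq\{S_j^+(\sigma^2t)-\sigma^2t\}/\sigma$. By (4.1),
$$\sigma\{A_j(\sigma y)-1\}=\sup_t\Big[\eta_j^+(\sigma^2t)\frac{W_n(t)-y}{t}-\sigma\{1-\eta_j^+(\sigma^2t)\}\Big].$$
An analogous formula holds for $\sigma\{1-B_j(\sigma y)\}$, with the sign of the centered count reversed.

In both cases $k\sigma^2/n\to0$. By the coupling and Donsker's theorem, the centered counts converge jointly on each $[0,T]$ to independent Brownian motions. By (4.2), the drift terms converge uniformly on $[0,T]$ to $\kappa c_j^\pm t$, which is zero in case (ii). For $y$ in a compact subset of $(0,\infty)$, values of $t$ near zero do not contribute to the supremum. The suprema over $t\le T$ therefore converge, uniformly in such $y$.

By (4.3), the error from truncating at $T$ has mean $O(T^{-1/2})$, uniformly in $n$. The same argument gives this bound for the limit processes. Let $T\to\infty$, and then pass to logarithms by the delta method. $\square$

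**LEMMA 4.2.** *Under (C), put $\sigma=\sqrt{km}$ and $V_{n,j}(y)\triangleq\sigma v_j(\sigma y)$. For every $y>0$ and every interval $J\subset[0,1]$,*
$$\frac1k\sum_{j:\,u_j\in J}V_{n,j}(y)\xrightarrow{\mathbb P}\frac1y\int_J\tau,\qquad \frac1k\sum_j\{V_{n,j}(y)\}_-\xrightarrow{\mathbb P}0.$$

PROOF. We first bound the second moments uniformly. For the positive parts this follows from (4.4). Taking $s=N_{j+1}$ in (4.1) shows that $A_j(\sigma y)\ge c$, so
$$\{V_{n,j}(y)\}_-\le C\sigma\{1-A_j(\sigma y)\}_++\sigma\{B_j(\sigma y)-1\}_+.$$
Taking $s=\sigma^2$ in (4.1) and using (4.2) shows that the right side is bounded in $L_2$.

Lemma 4.1(ii), (4.5) and uniform integrability now give $\mathbb EV_{n,j}(y)\to1/y$ and $\mathbb E\{V_{n,j}(y)\}_-\to0$, uniformly in $j$. Since $V_{n,j}$ uses only strata $j$ and $j+1$, the sequence is 1-dependent. Chebyshev's and Markov's inequalities finish the proof. $\square$

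**LEMMA 4.3.** *Under (B), let $m=o(n^{2/3})$, $y_0\triangleq\sqrt m$ and $y_1\triangleq n^{1/3}$. Then*
$$\frac1{\sqrt{3\mu_n}}\Big\{2\sum_{j=1}^{k-1}\int_{y_0}^{y_1}v_j(y)\,dy-\mu_n\Big\}\xrightarrow{d}\mathcal N(0,1).$$

PROOF. The proof has four steps.

(i) By Lemma 4.1 and monotonicity, $\log A_j$ lies between $-O_p(1/y_1)$ and $O_p(1/y_0)$ throughout $[y_0,y_1]$. By (4.4), $\mathbb E\int_{y_0}^{y_1}(\log A_j)_+^2\le4/y_0$. Thus $\int_{y_0}^{y_1}(\log A_j)^2=o_p(1)$, and replacing $\log A_j$ by $A_j-1$ changes the integral by $o_p(1)$. In the same way we replace $-\log B_j$ by $1-B_j$.

(ii) Truncate (4.1) at $U=n^{2/3}$, replace $\eta_j^\pm$ by $1$, couple with independent Poisson processes $\Pi_j^\pm$, and remove the truncation. By (4.2) and (4.3), the functions $A_j-1$ and $1-B_j$ are within $O_p(1/y_1)$ of
$$R_j^\pm(y)\triangleq\sup_{s>0}\frac{\pm\{\Pi_j^\pm(s)-s\}-y}{s},$$
uniformly on $[y_0,y_1]$. The integrals change by $O_p(1)$.

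(iii) By the strong approximation of Komlós, Major and Tusnády (1975), we can choose the Brownian motions so that
$$\big|\pm\{\Pi_j^\pm(s)-s\}-W_j^\pm(s)\big|\le K(1+s^{1/4})\qquad\text{for all }s,$$
with $K$ finite almost surely. For $y\ge1$ we have $1+s^{1/4}\le2\sqrt y+sy^{-3/2}$. Write $V=V_j^{0,\pm}$. On the event $\{K\le K_0\}$, for large $y$,
$$|R_j^\pm(y)-V(y)|\le V(y-2K_0\sqrt y)-V(y+2K_0\sqrt y)+K_0y^{-3/2}.$$
The right side has mean $O(y^{-3/2})$. Hence replacing $R_j^\pm$ by $V$ changes the integral by $o_p(1)$.

(iv) By time inversion, $V(y)=\sup_{t>0}\{\tilde W(t)-yt\}$ for a Brownian motion $\tilde W$. Groeneboom (1983) showed that the slopes $\alpha_i$ of the concave majorant of $\tilde W$ form a Poisson process with intensity $d\alpha/\alpha$ on $(0,\infty)$. The corresponding segments have lengths $\zeta_i^2/\alpha_i^2$, where the $\zeta_i$ are independent standard normal variables, independent of the slopes. Thus $V(y)=\sum_i(\alpha_i-y)_+\zeta_i^2/\alpha_i^2$, and
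$$2\int_{y_0}^{y_1}V(y)\,dy=\sum_i\zeta_i^2\,\frac{(\alpha_i-y_0)_+^2-(\alpha_i-y_1)_+^2}{\alpha_i^2}.$$
The coefficient of $\zeta_i^2$ is zero for $\alpha_i\le y_0$. It is within $2y_0/\alpha_i$ of $1$ for $y_0<\alpha_i\le y_1$, and at most $2y_1/\alpha_i$ for $\alpha_i>y_1$. So the sum is within $4$ in $L_1$ of $\sum_{y_0<\alpha_i\le y_1}\zeta_i^2$.

Adding the $2(k-1)$ independent terms, we obtain, up to $O_p(1)$, a compound Poisson sum of $\chi_1^2$ variables with rate $2(k-1)\log(y_1/y_0)=\mu_n\to\infty$. This sum is asymptotically normal with mean $\mu_n$ and variance $3\mu_n$. $\square$

## 5. Asymptotic Distributions for Fixed Strata

Throughout this section (A) and (B) hold. Put
$$Z_{n,j}\triangleq\sqrt m\{\mathbb G_n(t_j)-u_j\},\qquad D_{n,j}\triangleq d_j/\sqrt m,\qquad \xi_n\triangleq Z_n+D_n.$$
By (3.2), $\xi_{n,j}=\sqrt m\{\hat G_n(t_j)-u_j\}$ and $(Q\xi_n)_j=\sqrt m(\pi_j-\pi_{j+1})$.

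### 5.1. The Stratum Probabilities

Call a function $V$ on $(0,\infty)$ *admissible* if it is continuous and nonincreasing, with $V(0+)=\infty$. For admissible $V_1,\dots,V_{k-1}$ and $z\in\mathbb R^{k-1}$, the system
$$\{Q(z+D)\}_j=V_j(D_j),\qquad 0<j<k, \tag{5.1}$$
has exactly one solution $D\in(0,\infty)^{k-1}$. Indeed, it is the first-order condition for minimizing the strictly convex, coercive function
$$\tfrac12(z+y)^\top Q(z+y)-\sum_j\int_1^{y_j}V_j,$$
and $V_j(0+)=\infty$ excludes a minimum on the boundary.

**THEOREM 5.1.** *Let $m^{3/2}/n\to\kappa\in[0,\infty]$. Then $(Z_n,D_n)\xrightarrow{d}(Z,D)$. If $\kappa<\infty$, then $D$ solves (5.1) with $z=Z$ and $V_j=V_j^\kappa$. If $\kappa=\infty$, then $D=0$.*

PROOF. Put $V_{n,j}(y)\triangleq\sqrt m\,v_j(\sqrt m\,y)$. The vector $Z_n$ is a function of $M$. So for $\kappa<\infty$, the central limit theorem and Lemma 4.1 give the joint convergence of $Z_n$ and the $V_{n,j}$ to $Z$ and the $V_j^\kappa$.

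For $\kappa=\infty$ and fixed $y,K>0$, we eventually have $V_{n,j}(y)\le\sqrt m\,v_j(Kn^{1/3})$. Lemma 4.1 with $\sigma=n^{1/3}$, together with $V_j^1(\infty)=-\infty$, then gives $V_{n,j}(y)\to-\infty$ in probability. In both cases $\{V_{n,j}(1)\}_+=O_p(1)$.

Let $L\triangleq\max_jD_{n,j}$. By (3.3),
$$\sqrt m\log(\pi_j/\pi_{j+1})=V_{n,j}(D_{n,j})+O(Lm/n). \tag{5.2}$$
The vector $e_j\triangleq u_j(1-u_j)$ satisfies $(Qe)_j=p_j+p_{j+1}$. At an index $j$ maximizing $D_{n,j}-Le_j$, we have $D_{n,j}\ge3L/4$ and $(QD_n)_j\ge L(p_j+p_{j+1})$. Since $\pi_j\le1/p_j$, it follows on $\{L\ge2\}$ that
$$cL+(QZ_n)_j\le\sqrt m(\pi_j-\pi_{j+1})\le C\sqrt m\{\log(\pi_j/\pi_{j+1})\}_+\le C\{V_{n,j}(1)\}_++CLm/n.$$
Hence $L=O_p(1)$ and $\pi_j=1+O_p(m^{-1/2})$. Equation (5.2) becomes
$$V_{n,j}(D_{n,j})=\{Q(Z_n+D_n)\}_j+o_p(1)=O_p(1).$$

If $\kappa=\infty$, this forces $D_n\to0$ in probability. If $\kappa<\infty$, then $V_j^\kappa(0+)=\infty$ shows that $D_n$ is tight in $(0,\infty)^{k-1}$. Every joint subsequential limit solves (5.1), and the solution is unique. $\square$

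The process $V_j^0$ is not a random multiple of $1/y$. The next lemma shows that it can nevertheless be replaced by one.

**LEMMA 5.2.** *Fix $z$, and let $V_1,\dots,V_{k-1}$ be independent random admissible functions. The law of the solution of (5.1) depends on each $V_j$ only through its one-dimensional marginal laws.*

PROOF. Fix $j$ and condition on the $V_i$ with $i\ne j$. For $y>0$, let $D(y)$ be the unique vector with $j$th coordinate $y$ that solves the equations with $i\ne j$. Put $F(y)\triangleq\{Q(z+D(y))\}_j$. For $y\ne y'$ and $\delta\triangleq D(y)-D(y')$,
$$(y-y')\{F(y)-F(y')\}=\delta^\top Q\delta-\sum_{i\ne j}\delta_i\{V_i(D_i(y))-V_i(D_i(y'))\}>0.$$
So $F-V_j$ is strictly increasing. The full solution therefore satisfies
$$D=D(D_j),\qquad \{D_j\le y\}=\{V_j(y)\le F(y)\}.$$
Its conditional law is thus determined by the marginals of $V_j$, and the functions can be replaced one at a time. $\square$

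PROOF OF THEOREM 1.1. Apply Theorem 5.1 with $\kappa=0$. By (4.5) and Lemma 5.2, we may replace $V_j^0(y)$ by $\chi_j/(4y)$ without changing the law of $(Z,D)$. This gives (1.2). With $\xi\triangleq Z+D$, the system (5.1) reads
$$D_j(Q\xi)_j=\chi_j/4. \tag{5.3}$$

(i) By (5.3), all coordinates of $Q\xi$ are positive.

(ii) The loss equals $\xi_n^\top Q\xi_n$ and converges in distribution to
$$\xi^\top Q\xi=Z^\top Q\xi+\tfrac14\sum_j\chi_j.$$
The last term has mean $k-1$. By the implicit function theorem, for fixed $\chi_1,\dots,\chi_{k-1}$,
$$\partial\xi/\partial Z=I-(Q+\Gamma)^{-1}Q,\qquad \Gamma\triangleq\operatorname{diag}\{\chi_j/(4D_j^2)\}.$$
Conjugation by $Q^{1/2}$ makes this a symmetric matrix with eigenvalues in $(0,1)$. Gaussian integration by parts therefore gives
$$\mathbb E\,Z^\top Q\xi=\mathbb E\operatorname{tr}(\partial\xi/\partial Z)\in(0,k-1).$$

(iii) Divide $Z$, $\xi$ and $D$ by $\sqrt{p_1p_2}$, and call the results $\zeta$, $x$ and $y$. Then $\zeta=x-y$ and $\chi_1=4xy$. This is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$ with Jacobian $4(x+y)$. So $(x,y)$ has density
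$$\phi(x-y)\cdot xy\,e^{-2xy}\cdot4(x+y)=4xy(x+y)\phi(x+y). \tag{5.4}$$
Integrating out $y$ gives $4x\{1-\Phi(x)\}$, whose second moment is $\int_0^\infty x^4\phi(x)\,dx=3/2$. $\square$

### 5.2. The Density at a Fixed Point

Let $\mathbb Y$ be independent of $(Z,D)$ and have Chernoff's distribution, the law of $\arg\max_t\{W(t)-t^2\}$ for two-sided Brownian motion $W$.

**COROLLARY 5.3.** *In the setting of Theorem 5.1, let $x_0$ be interior to $I_j$, and put $c_0\triangleq|4g_0(x_0)g_0'(x_0)p_j/\lambda_j|^{1/3}$. If $\kappa<\infty$, then jointly*
$$\sqrt m\{\hat g_n(x_0)-g_0(x_0)\}\xrightarrow{d}g_0(x_0)\frac{\Delta Z_j+\Delta D_j}{p_j}+\kappa^{1/3}c_0\mathbb Y,$$
$$\sqrt m\{\hat g_n(x_0)-\tilde g_n(x_0)\}\xrightarrow{d}g_0(x_0)\frac{\Delta D_j}{p_j}.$$
*If $\kappa=\infty$, then $n^{1/3}\{\hat g_n(x_0)-g_0(x_0)\}\xrightarrow{d}c_0\mathbb Y$ and $\hat g_n(x_0)-\tilde g_n(x_0)=o_p(n^{-1/3})$.*

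PROOF. The function $\int_a^xg_0\omega$ is concave in $\Omega(x)$. By the DKW inequality, uniformly in $\omega$,
$$\|N_\omega-N\|_\infty\le2\sup_x\Big|N(x)-\int_a^xg_0\omega\Big|\le Cn\max_i|r_i^{-1}-1|+O_p(\sqrt n). \tag{5.5}$$
Fix a closed interval $J$ inside the interior of $I_j$, with $x_0$ in its interior. By (5.5) and (2.2), both $N_{\hat\omega}/n$ and $\tilde G_n$ converge uniformly on $J$ to strictly concave functions. With probability tending to one, each has vertices in $J$ on both sides of $x_0$. Between such vertices each majorant agrees with the one computed on $J$ alone.

Let $\nu_jg_n^*$ be the left slope at $x_0$ of the LCM of $N$ on $J$. It follows that
$$\hat g_n(x_0)=\hat r_jg_n^*,\qquad \tilde g_n(x_0)=\frac{M_j}{mp_j}g_n^*.$$
Here $g_n^*$ is the ordinary Grenander estimator from the observations in $J$, multiplied by $N(J)/\nu_j=\int_Jg_0+O_p(n^{-1/2})$.

By Prakasa Rao (1969), the error of the Grenander estimator from $l$ draws from a density $f$, multiplied by $l^{1/3}$, converges to $|4f(x_0)f'(x_0)|^{1/3}\mathbb Y$ when $f$ satisfies (A). Apply this given $M$ and the observations outside $J$. These determine $Z_n$ and, for large $n$, the truncated processes in the proof of Lemma 4.1. Hence $n^{1/3}\{g_n^*-g_0(x_0)\}\xrightarrow{d}c_0\mathbb Y$, independently of $(Z,D)$. Finally, $\sqrt m(\hat r_j-1)=\Delta\xi_{n,j}/p_j+o_p(1)$ by (3.3). $\square$

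### 5.3. The Likelihood Ratio Statistic

PROOF OF THEOREM 1.2. The proof has three steps.

(i) *The profile function.* Multiplying $\omega$ by a constant changes neither $\Psi$ nor the gaps, so both are functions of $h$. The maximizer in (3.1) is unique and continuous in $\omega$. The envelope theorem gives $\partial\Psi/\partial\log\omega_j=-\Delta d_j(\omega)$, that is, $\partial\Psi/\partial h_j=d_j(\omega)$.

Normalize $r_1=1$. By (5.5), with probability tending to one Lemma 3.2 applies to all $h$ with $\max_j|h_j|\le m^{-1/4}$. On that cube,
$$\Psi(h)-\Psi(0)=\sum_j\int_0^{h_j}v_j^{-1}(x)\,dx. \tag{5.6}$$
Also $\hat h=O_p(m^{-1/2})$. By Lemma 4.1 with $\sigma=n^{1/3}$, the variables $n^{-1/3}v_j^{-1}(\pm n^{-1/3})$ are tight in $(0,\infty)$.

(ii) *The two maxima.* Put $K_n\triangleq n+m-\sum_jN_j\log N_j$. Since $\sum_j\Delta d_j(\omega)=0$, gaps of order $o_p(\sqrt n)$ satisfy
$$\sum_jN_j\log\{1+\Delta d_j(\omega)/N_j\}=o_p(1).$$
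By (3.1) and (3.2),
$$\ell_n(\hat g_n)=\Psi(\hat h)+K_n+\sum_jM_j\log\hat p_j+o_p(1).$$
If $g$ has the true stratum probabilities, inserting it into (3.1) with $\omega=\nu$ gives
$$\ell_n(g)\le\Psi(0)+K_n+\sum_jM_j\log p_j. \tag{5.7}$$

This bound is attained up to $o_p(1)$. Take $h_j=-n^{-1/2}$ for all $j$. By step (i), the gaps are then $O_p(n^{1/3})$ and $\Psi(h)=\Psi(0)+o_p(1)$. On $I_j$ define
$$g\triangleq\frac{p_j\,\omega_j\,g_\omega}{N_j+\Delta d_j(\omega)}=\frac{g_\omega}{r_j\{1+\Delta d_j(\omega)/N_j\}}.$$
This function has the true stratum probabilities. It is decreasing with probability tending to one, since $\log(r_{j+1}/r_j)=n^{-1/2}$ while $\Delta d_j(\omega)/N_j=O_p(n^{-2/3})$. Substitution shows that $\ell_n(g)$ equals the right side of (5.7) up to $o_p(1)$. Therefore
$$\Lambda_n=2\sum_jM_j\log\pi_j+2\sum_j\int_0^{\hat h_j}v_j^{-1}(x)\,dx+o_p(1). \tag{5.8}$$

(iii) *The limits.* By Taylor expansion, the first term of (5.8) is $2Z_n^\top Q\xi_n-\xi_n^\top Q\xi_n+o_p(1)$. If $m/n^{2/3}\to\infty$, it converges to $Z^\top QZ\sim\chi^2_{k-1}$, and the second term is $O_p(n^{1/3}/\sqrt m)=o_p(1)$.

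If $m=o(n^{2/3})$, the first term is $O_p(1)$. Integration by parts gives
$$\int_0^{\hat h_j}v_j^{-1}(x)\,dx=\hat h_jd_j+\int_{d_j}^{v_j^{-1}(0)}v_j(y)\,dy.$$
Here $\hat h_jd_j=O_p(1)$. Both $d_j/\sqrt m$ and $v_j^{-1}(0)/n^{1/3}$ are tight in $(0,\infty)$. By Lemma 4.1 at these two scales, changing the limits of integration to $\sqrt m$ and $n^{1/3}$ costs $O_p(1)$. Lemma 4.3 completes the proof. $\square$

## 6. The Limit of the Monotone MLE for Many Strata

PROOF OF THEOREM 1.3. Put $\varepsilon_n\triangleq\sqrt{k/m}$ and $y_j\triangleq d_j/\sqrt{km}$, and take $V_{n,j}$ from Lemma 4.2. Let $\psi_n$ interpolate linearly the values $\psi_n(u_j)\triangleq\{\hat G_n(t_j)-u_j\}/\varepsilon_n$. By (3.2) and the DKW inequality,
$$\max_j|\psi_n(u_j)-y_j|=O_p(k^{-1/2}). \tag{6.1}$$
Let $\beta_n\triangleq\varepsilon_n^{-1}\log\pi_j$ on $(u_{j-1},u_j]$, and put $E_n(x)\triangleq(e^{\varepsilon_nx}-1)/\varepsilon_n$. Then
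$$\psi_n'=E_n(\beta_n),\qquad \int_0^1e^{\varepsilon_n\beta_n}=1.$$
In (3.3), $|\Delta d_j|/N_j\le Ckm/n=o(\varepsilon_n)$. Hence, with probability tending to one and uniformly in $u<u'$,
$$\beta_n(u)-\beta_n(u')=\frac1k\sum_{j:\,u\le u_j<u'}V_{n,j}(y_j)+o(1). \tag{6.2}$$

Place all the samples on one probability space. Every subsequence has a further subsequence along which, almost surely, the left side of (6.1) tends to zero, (6.2) holds eventually, and the limits in Lemma 4.2 hold for rational $y$ and intervals with rational endpoints. The last limits extend to all intervals, because the negative parts are negligible. Fix such a subsequence and such an outcome. It suffices to show that $\psi_n\to\psi$ uniformly along it.

(i) *Compactness.* Fix a rational $\delta>0$ and consider a connected component of $\{\psi_n>\delta\}$. For large $n$, all $u_j$ in it have $y_j\ge\delta/2$. By (6.2), any $u<u'$ in it satisfy
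$$\beta_n(u)-\beta_n(u')\le\frac1k\sum_j\{V_{n,j}(\delta/2)\}_++o(1)\le3/\delta.$$
The function $\beta_n$ is positive at the left end of the component and negative at the right end. Thus
$$|\beta_n|\le3/\delta\quad\text{on }\{\psi_n>\delta\}. \tag{6.3}$$
So $\max(\psi_n,\delta)$ is Lipschitz, uniformly in large $n$. Also $\psi_n\ge-o(1)$ by (6.1), and $\psi_n(0)=\psi_n(1)=0$. Since $\delta$ is arbitrary, the Arzelà–Ascoli theorem shows that $(\psi_n)$ is relatively compact in $C[0,1]$. Pass to a further subsequence with limit $\psi\ge0$.

(ii) *Positivity.* The $y_j$ are now bounded by some integer $K$, so $V_{n,j}(y_j)\ge-\{V_{n,j}(K)\}_-$. By (6.2) and Lemma 4.2, $\beta_n$ is uniformly within $o(1)$ of the nonincreasing function $\beta_n^*(u)\triangleq\sup_{u'\ge u}\beta_n(u')$. Moreover,
$$\int_0^1\{E_n(\beta_n^*)-E_n(\beta_n)\}=\int_0^1e^{\varepsilon_n\beta_n}E_n(\beta_n^*-\beta_n)\to0.$$
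Hence the concave functions $u\mapsto\int_0^uE_n(\beta_n^*)$ converge to $\psi$, and $\psi$ is concave.

Suppose that $\psi\equiv0$. The slopes of these concave functions then tend to zero on $(0,1)$, so $\beta_n(1/3)-\beta_n(2/3)\to0$. But eventually all $y_j\le1$, and (6.2) bounds the lower limit of this difference from below by $\int_{1/3}^{2/3}\tau>0$. This contradiction shows that $\psi>0$ on $(0,1)$.

(iii) *The equation.* Divide $[u,u']\subset(0,1)$ into short intervals. On each, bound $y_j$ above and below by rationals close to the values of $\psi$. Since $V_{n,j}$ is monotone, Lemma 4.2 and (6.2) give
$$\beta_n(u)-\beta_n(u')\to\int_u^{u'}\tau/\psi.$$
By (6.3), $\beta_n$ is uniformly bounded on compact subsets of $(0,1)$. Along a further subsequence it therefore converges pointwise to a function $\beta$ with $\beta'=-\tau/\psi$. Dominated convergence gives $1+\sqrt\rho\,\psi'=e^{\sqrt\rho\,\beta}$ if $\rho>0$, and $\psi'=\beta$ if $\rho=0$. Differentiating yields (1.3). In particular, a solution exists.

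(iv) *Uniqueness.* Let $\psi$ and $\bar\psi$ solve (1.3), and suppose that $\psi-\bar\psi$ has a positive maximum. At the maximizer $\psi'=\bar\psi'$, so
$$(\psi-\bar\psi)''=\tau\,(1+\sqrt\rho\,\psi')\,(1/\bar\psi-1/\psi)>0,$$
which is impossible. By symmetry $\psi=\bar\psi$. This proves that $\psi_n\to\psi$ uniformly in probability.

(v) *The remaining claims.* If $\rho>0$, monotonicity extends the convergence at the cut points to $\hat G_n\to G_0+\sqrt\rho\,\psi\circ G_0$ uniformly. The functions $\hat G_n$ are concave and the limit is differentiable on $(a,b)$, so the derivatives converge there.

Let $\tau\equiv1$. The function $\psi=\phi\circ\Phi^{-1}$ satisfies $\psi''=-1/\psi$, which settles the case $\rho=0$. For $\rho>0$, let $f$ be the gamma density with mean $1$ and variance $\rho$, and let $q(u)$ be its upper $u$-quantile. Then $q'=-1/f(q)$ and $\{xf(x)\}'=(1-x)f(x)/\rho$. Hence $\psi\triangleq\sqrt\rho\,qf(q)$ vanishes at $0$ and $1$ and satisfies
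$$1+\sqrt\rho\,\psi'=q=-\psi\psi''.\qquad\square$$

## 7. Discussion

### 7.1. Comparison with Earlier Work

1. Our design lies outside the assumptions of Chan et al. (2018), since one sampling fraction tends to zero and the other samples have indicator weights. By Corollary 5.3, their limit formula and the equivalence of Chan et al. (2021) remain valid for fixed strata when $m/n^{2/3}\to\infty$. For $\kappa<\infty$, the corollary gives the laws that replace them.

2. The underlying cause is the boundary behavior of the Grenander estimator, studied by Woodroofe and Sun (1993) and Kulikov and Lopuhaä (2006). Fitted separately, each stratum has an estimate that is too high at its left end and too low at its right end. Neighboring fits therefore conflict at every cut point, and the MLE eases the conflict by moving mass to the left. In one sample the boundary effect is local. Here it reaches the whole estimator through the normalizing constants. The one-sample gap between the LCM and the empirical distribution function was studied by Wang (1994).

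3. The density (5.4) is known. It is that of $(K(1),K(1)-W(1))$, where $K$ is the concave majorant of a Brownian motion $W$ on $[0,\infty)$; see Ouaki and Pitman (2022), who build on Groeneboom (1983) and Carolan and Dykstra (2001). So in Theorem 1.1(iii), the standardized errors of Vardi's estimator and the monotone MLE converge jointly to $(W(1),K(1))$. A logarithmic mean with a variance three times as large, as in Theorem 1.2, occurs in Groeneboom and Pyke (1983) and Groeneboom (1983) for the squared $L_2$ error of the Grenander estimator under uniformity. Step (iv) of Lemma 4.3 follows the approach of the latter paper.

4. Order-restricted MLEs are known to fail in other models. Examples are star-shaped distributions (Barlow et al., 1972) and tree orders with many treatments (Lee, 1988). Theorem 1.3 also recalls Neyman and Scott (1948), in that a bounded contribution from each stratum accumulates. Here, however, every stratum has a diverging sample size, and the inconsistency disappears when the constraint is dropped.

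### 7.2. Concluding Remarks

In this design, the stage at which monotonicity is imposed matters to first order. Imposing it after the stratum probabilities have been estimated gives $\tilde g_n$, which obeys (2.2) and whose limit in Corollary 5.3 does not contain $D$. Imposing it inside the likelihood leads to Theorems 1.1–1.3.

Our results are restricted to indicator weights and to densities with a strictly negative derivative. For a growing number of strata, they do not cover $km$ of order $n^{2/3}/\log k$ or larger. The fluctuations around $\psi$ also remain to be determined.

## References

BARBOUR, A. D. and HALL, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* **95** 473–480.

BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M. and BRUNK, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

CAROLAN, C. and DYKSTRA, R. (2001). Marginal densities of the least concave majorant of Brownian motion. *The Annals of Statistics* **29** 1732–1750.

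CHAN, K. C. G., LING, H. K., SIT, T. and YAM, S. C. P. (2018). Estimation of a monotone density in $s$-sample biased sampling models. *The Annals of Statistics* **46** 2125–2152.

CHAN, K. C. G., LING, H. K., SIT, T. and YAM, S. C. P. (2021). On asymptotic equivalence of the NPMLE of a monotone density and a Grenander-type estimator in multi-sample biased sampling models. *Electronic Journal of Statistics* **15** 2876–2904.

EL BARMI, H. and NELSON, P. I. (2002). A note on estimating a non-increasing density in the presence of selection bias. *Journal of Statistical Planning and Inference* **107** 353–364.

GILL, R. D., VARDI, Y. and WELLNER, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *The Annals of Statistics* **16** 1069–1112.

GRENANDER, U. (1956). On the theory of mortality measurement, Part II. *Skandinavisk Aktuarietidskrift* **39** 125–153.

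GROENEBOOM, P. (1983). The concave majorant of Brownian motion. *The Annals of Probability* **11** 1016–1027.

GROENEBOOM, P. and JONGBLOED, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

GROENEBOOM, P. and PYKE, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *The Annals of Probability* **11** 328–345.

IMBENS, G. W. and LANCASTER, T. (1996). Efficient estimation and stratified sampling. *Journal of Econometrics* **74** 289–318.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **32** 111–131.

KULIKOV, V. N. and LOPUHAÄ, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *The Annals of Statistics* **34** 742–768.

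LEE, C.-I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *The Annals of Statistics* **16** 751–758.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

OUAKI, M. and PITMAN, J. (2022). Markovian structure in the concave majorant of Brownian motion. arXiv:2105.11042.

PRAKASA RAO, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Series A* **31** 23–36.

VARDI, Y. (1985). Empirical distributions in selection bias models. *The Annals of Statistics* **13** 178–203.

WANG, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statistics & Probability Letters* **20** 81–84.

WOODROOFE, M. and SUN, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica* **3** 501–515.

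ZHOU, H., WEAVER, M. A., QIN, J., LONGNECKER, M. P. and WANG, M. C. (2002). A semiparametric empirical likelihood method for data from an outcome-dependent sampling scheme with a continuous outcome. *Biometrics* **58** 413–421.
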